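# The Limits of Moment Calibration: Sharp Local Rates in Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in constant-step decentralized SGD can have a non-Gaussian error, so its alarm thresholds depend on the law of the gradient noise. Li, Lei and Wu showed that finitely many noise moments cannot calibrate this error at all levels, but gave no rate. We determine the size of this obstruction for bounded noise. When local fluctuations dominate, the minimax error of a reference built from $r$ moments is $r^{-2r/(d+2)}e^{O(r)}$ on lazy tori of dimension $d\ge3$ and $e^{-\Theta(r)}$ on bounded-degree expanders. A surviving consensus term turns both rates into $r^{-r/2}e^{O(r)}$. The bounds hold on finite networks. The rates do not improve if the moments are replaced by any $r$ continuous functionals of the noise law, or if only one level has to be calibrated. On the lazy complete graph the error is merely polynomial: for noise bounded by seven standard deviations, a small error $\varepsilon$ takes between $\varepsilon^{-33}$ and $\varepsilon^{-36}$ moments.

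## 1 Introduction

In decentralized stochastic gradient descent (DSGD), each client takes a gradient step and then averages with its neighbors. A client that acts on its own iterate needs the distribution of its own error. Li, Lei and Wu (2026) showed that this distribution stays non-Gaussian on large tori of dimension at least three and on expanders. Their Proposition 3 adds that, on tori, distinct bounded noise laws with $r$ equal moments produce distinct limiting errors. No reference built from $r$ moments is therefore calibrated at all levels for all laws, and they resample the noise instead.

That proposition shows that the error is positive, without saying how large it is. It also leaves two ways around the obstruction. A client could store $r$ better-chosen numbers, such as noise quantiles or the parameters of a fitted model. Or it could calibrate only the level at which its alarm is set. We find the optimal error and show that neither option changes its rate on tori or expanders. Table 1 gives the resulting moment budgets. Among these networks, the better connected ones need more moments.

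**Table 1.** Moments needed for worst-case error $\varepsilon\downarrow0$, with $m$ clients, stepsize $\eta\to0$ and noise bounded by $A$ standard deviations. Here $L_\varepsilon=\log(1/\varepsilon)$.

| Network | Limit of $m\eta$ | Number of moments |
|---|---|---|
| Torus or expander | in $(0,\infty)$ | $(2+o(1))\,L_\varepsilon/\log L_\varepsilon$ |
| Torus, $d\ge3$ | $\infty$ | $(\frac{d+2}{2}+o(1))\,L_\varepsilon/\log L_\varepsilon$ |
| Bounded-degree expander | $\infty$ | $\Theta(L_\varepsilon)$ |
| Lazy complete graph | $\infty$ | $\varepsilon^{-A^2\log 2+O(1)}$ |

**Contributions.**

- *Matching bounds.* We determine the minimax error on finite tori and expanders up to a factor $C^r$, including the transition in $m\eta$ (Theorem 2). On tori this fixes the leading constant of the moment budget.
- *All continuous summaries.* The lower bound holds for any $r$ continuous functionals of the noise law. It comes from an inequality for general filters with one dominant weight (Theorem 3).
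- *A single level.* Calibrating one prescribed tail probability from moments has the same rate as calibrating all of them (Theorem 2).
- *A network on which moments fail.* On the lazy complete graph the error is polynomial in $r$, with an exponent that we locate up to relative error $O(A^{-2})$ (Theorem 4).

**Scope and related work.** We use the stationary quadratic model of Li, Lei and Wu (2026), with exact knowledge of the summary. The nearest sharp results concern convolution with a fixed Gaussian. Wu and Yang (2020) compare such mixtures through moments and Gauss quadrature. Ma, Wu and Yang (2024) find the number of atoms needed to approximate them, and Do and Dao (2026) find the minimax error of recovering them from moments. For a fixed kernel, the link between Fourier decay and eigenvalue decay goes back to Widom (1964). Those problems are linear in the unknown law. Here the law enters infinitely many convolution factors and supplies its own smoothing.

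Several tools are borrowed. Smoothing by infinite convolution is classical (Jessen and Wintner, 1935). The use of the Borsuk–Ulam theorem against continuous encodings follows DeVore, Howard and Micchelli (1989). Constructing moment-matched laws by duality is standard in minimax theory (Lepski, Nemirovski and Spokoiny, 1999). Appendix F combines symmetrization in the manner of Esseen (1966) with a Riesz product.

## 2 Problem setting and calibration errors

Each of $m$ clients has objective $h(\theta-\theta^\star)^2/2$ and independent gradient noise of variance $\sigma^2$. With mixing matrix $W$ and $a=1-\eta h\ge1/2$, the errors follow $e_{t+1}=W(ae_t-\eta\sigma\xi_{t+1})$. The stationary error of client $i$ has the law of $-\eta\sigma X_Q$, where

$$
X_Q=\sum_{k\ge1}\sum_{j=1}^m a^{k-1}(W^k)_{ij}\,\xi_{kj}=\sum_{\ell\ge1}w_\ell\xi_\ell .
$$

The innovations are i.i.d. with law $Q$, and $w_1\ge w_2\ge\cdots$ lists the positive weights. Write $F_Q$ for the distribution function of $X_Q$ and $S_2=\sum w_\ell^2$. We treat $W,\eta,h,\sigma$ as known, which only strengthens the lower bounds.

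**Assumption 1 (Innovations).** For a fixed $A\ge2$, $Q$ belongs to the class $\mathcal Q_A$ of laws on $[-A,A]$ with mean zero and variance one.

**Assumption 2 (Sparse networks).** We have $m\eta\ge\varrho_0>0$. The graph is simple and $D$-regular with $D\ge3$, and $W$ has diagonal $1/2$ and edge weights $1/(2D)$. Either

- (T) the graph is $(\mathbb Z/L\mathbb Z)^d$ with $d,L\ge3$, and we set $\alpha=1+2/d$; or
- (E) the second eigenvalue of $W$ is at most a fixed $\lambda\in(0,1)$, and we set $\alpha=1$.

Let $\mathbf m_r(Q)$ be the vector of the first $r\ge2$ moments. We compare three minimax errors:

$$
\begin{aligned}
M_r&=\inf_G\sup_{Q\in\mathcal Q_A}\|F_Q-G_{\mathbf m_r(Q)}\|_\infty,\\
N_r&=\inf_{\Sigma,G}\sup_{Q\in\mathcal Q_A}\|F_Q-G_{\Sigma(Q)}\|_\infty,\\
M_r(p)&=\inf_{x}\sup_{Q\in\mathcal Q_A}|F_Q(x_{\mathbf m_r(Q)})-p|,\qquad 0<p<1.
\end{aligned}
$$

Here $G$ assigns an arbitrary function to each point of $\mathbb R^r$, and $x$ assigns a threshold. The summary $\Sigma:\mathcal Q_A\to\mathbb R^r$ is any map that is continuous in total variation. It may be nonlinear and may depend on the network. Some such restriction is needed, since one discontinuous real number can encode all of $Q$.

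A natural reference is $F_{Q'}$ for any $Q'\in\mathcal Q_A$ with the given moments. For odd $r$, Gauss quadrature supplies such a law with at most $(r+1)/2$ atoms. Since $F_{Q'}$ is continuous (Appendix A), all three errors are at most

$$
\Delta_r=\sup\{\|F_Q-F_{Q'}\|_\infty:\ Q,Q'\in\mathcal Q_A,\ \mathbf m_r(Q)=\mathbf m_r(Q')\}.
$$

The triangle inequality gives $M_r\ge\Delta_r/2$.

## 3 How many moments a sparse network needs

The largest standardized weight decides whether the endpoint is Gaussian. The moment budget depends on the weights at every scale, which we record through

$$
U(t)=\sum_\ell (tw_\ell)^2\,\mathbf 1\{tw_\ell\le1\},\qquad V(t)=\sum_\ell\min\{1,(tw_\ell)^2\}.
$$

At frequency $t$, the first controls how much smoothing every noise law provides. The second limits the smoothing provided by a law with a heavy atom. Unless stated otherwise, positive constants $c,C,\eta_0$ depend only on $A,h,\varrho_0$ and on $d$ or $(D,\lambda)$.

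**Lemma 1 (Filter profile).** *Under Assumption 2, put $v(t)=t^\alpha+t^2/(m\eta)$. For $\eta\le\eta_0$ and $t\ge1$,*

$$
c\min\{v(t),\eta^{-2}\}\le U(t)\le V(t)\le Cv(t).
$$

Matching $r$ moments suppresses frequency $t$ by roughly $(t/r)^r$, and the filter damps it by roughly $e^{-v(t)}$. The product peaks where $v(t)\asymp r$, that is, at $t\asymp r\omega_r$ with

$$
\omega_r=\begin{cases}\min\{r^{-2/(d+2)},\sqrt{m\eta/r}\}&\text{in case (T)},\\[2pt] \min\{1,\sqrt{m\eta/r}\}&\text{in case (E)}.\end{cases}
$$

The main theorem shows that this balance gives the true rate.

**Theorem 2 (Sharp calibration rate).** *Let Assumptions 1 and 2 hold and fix $p\in(0,1)$. For $\eta\le\eta_0$ and $2\le r\le1/\eta$, each $\mathcal E\in\{M_r,N_r,M_r(p)\}$ satisfies*

$$
(c\,\omega_r)^r\le\mathcal E\le\Delta_r\le\min\{(C\omega_r)^r,\ Ce^{-cr}\}.
$$

*For $M_r(p)$, the constants may also depend on $p$.*

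Letting $\eta\to0$ at fixed $r$ and inverting gives the first three rows of Table 1, for each of the three errors. Li, Lei and Wu observe that a Cornish–Fisher correction can be accurate at one level for particular laws. The bound for $M_r(p)$ shows that restricting to one level does not improve the worst-case rate.

The difficulty in the lower bounds is that a perturbation of $Q$ changes every innovation at once, and the changes might cancel. We arrange for the client's own latest innovation to outweigh all the others. Let $T_r$ denote the Chebyshev polynomial of degree $r$.

**Theorem 3 (Continuous summaries).** *Let Assumption 1 hold. Consider any weights with $w_1=1/2$, $0\le w_\ell\le1/3$ for $\ell\ge2$, and $S_2\le\bar S$. For $r\ge2$ and $1/r\le x\le1$,*

$$
N_r\ge\frac{r^{-C}\exp\{-CV(rx)\}}{T_r(1/x)},
$$

*where $C$ depends only on $\bar S$.*

The proof separates two laws at one frequency (Appendix D). That is not enough for $M_r(p)$, because the two distribution functions could cross at the chosen threshold. For a single level we instead show, by analytic continuation, that the influence function of the tail probability stays away from every polynomial of degree $r$ (Appendix E).

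## 4 A network on which moments fail

For the lazy complete graph, $W=I/2+\mathbf 1\mathbf 1^\top/(2m)$. If $\eta\to0$ and $m\eta\to\infty$, only the client's own innovations remain, and $X_Q$ tends to $\sum_{\ell\ge1}2^{-\ell}\xi_\ell$. There is just one weight at each scale. Put $p_*=A^2/(1+A^2)$ and

$$
\gamma_-=\log_2\frac{2}{1+e^{-2p_*(1-p_*)}},\qquad \gamma_+=\frac{\log(1/p_*)}{\log(2p_*)}.
$$

**Theorem 4 (Lazy complete graph).** *Under Assumption 1, for each $r$ the errors $M_r$ and $N_r$ converge in this limit to their values for the weights $w_\ell=2^{-\ell}$. As $r\to\infty$, those values satisfy*

$$
r^{-\gamma_+-o(1)}\le M_r\le r^{-\gamma_-+o(1)},\qquad r^{-C}\le N_r\le1/r .
$$

Both exponents equal $(1+O(A^{-2}))/(A^2\log2)$. The rare-shock experiment of Li, Lei and Wu has $A=7$, for which $\gamma_-\approx.0280$ and $\gamma_+\approx.0300$. Since $\gamma_+<1$ for all $A\ge2$, moments are no longer optimal summaries on this graph.

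## 5 Discussion

On tori and expanders a client needs only logarithmically many moments of the noise, and no other continuous summary has a better rate. On the complete graph, worst-case calibration from moments is impractical, which supports using the noise law itself.

The results concern the dependence on $r$. We have not tracked the constants, so they give no numerical error at $r=3$ or $4$. The base of the exponential on expanders and the exact exponent on the complete graph remain undetermined. Unbounded noise and estimated moments are outside our scope.

## Use of generative AI

This paper was written by an AI system. Its proofs have not been independently checked, and it reports no simulations.

## Appendix A. Roadmap, notation and classical tools

Appendix B proves Lemma 1. Appendix C proves the upper bound of Theorem 2. Appendix D proves Theorem 3 and the lower bounds for $N_r$ and $M_r$. Appendix E treats $M_r(p)$, and Appendix F proves Theorem 4.

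Constants may change between lines. Write $\hat\nu(u)=\int e^{\mathrm iuy}\nu(dy)$, $\phi_Q=\hat Q$ and $\Phi_Q(t)=\prod_\ell\phi_Q(w_\ell t)$. We use the following known results.

**Inversion** (Prawitz, 1972; see Götze and Zaitsev, 2014, Section 4). If $F$ has finite mean and characteristic function $\Phi$, then for $H>0$,

$$
F^{[H]}(x):=\frac12-\frac1\pi\int_0^H\operatorname{Im}\{e^{-\mathrm itx}\Phi(t)\}\frac{dt}t
\quad\text{satisfies}\quad
\|F-F^{[H]}\|_\infty\le\frac2H\int_0^H|\Phi|.\tag{A.1}
$$

**Continuity** (Lévy, 1931). A convergent series of independent variables has no atoms if the product of their largest atom masses is zero. This applies to $X_Q$.

**Polynomial inequalities** (Borwein and Erdélyi, 1995). Let $P$ have degree at most $r$, with $|P|\le1$ on $[-1,1]$. Then $|P'(y)|\le\min\{r^2,r/\sqrt{1-y^2}\}$ there (Markov, Bernstein), and $|P(y)|\le T_r(|y|)\le(2|y|)^r$ for real $|y|\ge1$ (Chebyshev). Complex coefficients are allowed, by taking real parts after a rotation.

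**Two constants** (Ransford, 1995, Section 4.3). Let $\Omega\subset\mathbb C$ be an open rectangle containing $[-1,1]$ and a compact set $\mathcal K$. There is $\vartheta>0$ such that every holomorphic $f$ with $|f|\le1$ on $\Omega$ satisfies $\sup_{\mathcal K}|f|\le(\sup_{[-1,1]}|f|)^\vartheta$.

**Borsuk–Ulam.** A continuous map from a centered sphere of an $(r+1)$-dimensional real normed space to $\mathbb R^r$ takes equal values at some pair $\pm\nu$.

## Appendix B. Graph regimes and filter profiles

Write $P_k(j)=(W^k)_{ij}$. The eigenvalues of $W$ are nonnegative, and $\sum_{k\ge0}a^{2k}\asymp1/\eta$. The inequality $U\le V$ is immediate.

### B.1 Lazy tori

Put $q_k=k^{-d/2}+1/m$. The eigenvalues are $1-d^{-1}\sum_s\sin^2(\pi u_s/L)$, indexed by integer vectors $u\in(-L/2,L/2]^d$. Their $k$th powers are at most $e^{-ck|u|^2/L^2}$, and at least $1/2$ when $|u|\le cL/\sqrt k$. Fourier summation therefore gives

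$$
\max_jP_k(j)=P_k(i)\asymp q_k,\qquad \|P_k\|_2^2=P_{2k}(i)\asymp q_k .
$$

*Upper bound.* Since $\min(1,u^2)\le u$, each lag contributes at most $t$ to $V(t)$. Hence

$$
V(t)\le t\cdot t^{2/d}+Ct^2\sum_{k>t^{2/d}}a^{2(k-1)}q_k\le Cv(t).
$$

*Lower bound.* Let $K\ge1$ be the first $k$ with $ta^{k-1}P_k(i)\le1$. This sequence starts at $t/2$, decreases, and loses at most a factor four per step. So $ta^{K-1}P_K(i)\ge1/4$, and every weight with $k\ge K$ counts in $U(t)$. Using $q_k\ge cq_K$ for $k\le2K$, and $q_k\ge1/m$ always,

$$
U(t)\ge\frac c{q_K^2}\sum_{k\ge K}a^{2(k-K)}q_k\ge c\left\{\frac{\min(K,1/\eta)}{q_K}+\frac1{q_K^2m\eta}\right\}.
$$

If $K\le1/\eta$, then $a^K\ge c$. Thus $1/q_K\ge ct$ and $K\ge q_K^{-2/d}\ge ct^{2/d}$, which gives $U(t)\ge cv(t)$. If $K>1/\eta$, then $q_K\le C\eta$ and $U(t)\ge c\eta^{-2}$.

### B.2 Expanders

Here $P_k(j)\le1/m+\lambda^k$ and $\|P_k\|_2^2\ge1/m$.

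*Upper bound.* Let $0<t\le m/4$. Put $y_k(j)=e^{-tP_k(j)}$, with average $\bar y_k\ge1-t/m$ over $j$. Jensen's inequality gives $0\le y_{k+1}\le Wy_k$ entrywise, so

$$
\|y_{k+1}\|_2^2\le\|y_k\|_2^2-(1-\lambda^2)\|y_k-\bar y_k\mathbf 1\|_2^2 .
$$

Since $m-2t\le\|y_k\|_2^2\le m$, summation yields $\sum_k\|y_k-\bar y_k\mathbf 1\|_2^2\le2t/(1-\lambda^2)$.

Write $u=tP_k(j)$. If $u>4t/m$, then $\bar y_k-y_k(j)\ge1-e^{-u}-t/m\ge\min(1,u)/4$. Thus, for every $k,j$,

$$
\min(1,a^{k-1}u)^2\le16\{\bar y_k-y_k(j)\}^2+16a^{2(k-1)}t^2/m^2 .
$$

Summing proves $V(t)\le Cv(t)$. For $t>m/4$, the monotonicity of $V(t)/t^2$ gives $V(t)\le(4t/m)^2V(m/4)\le Ct^2/(m\eta)$.

*Lower bound for $1\le t\le m/2$.* Let $K=\lceil\log(2t)/\log(1/\lambda)\rceil$. Then $P_k\le1/t$ for $k\ge K$, and $a^{2K}\ge ct^{-C\eta}$. These lags give $U(t)\ge ca^{2K}t^2/(m\eta)$.

Next, run the random walk $(Z_k)$ with matrix $W$ from $i$. Let $J\le K$ be the first $k\ge1$ with $P_k(Z_k)\le1/t$. Every step has probability at least $1/(2D)$, so $P_J(Z_J)\ge P_{J-1}(Z_{J-1})/(2D)\ge1/(2Dt)$. Keeping only the term $k=J$,

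$$
U(t)=t^2\,\mathbb E\sum_{k\ge1} a^{2(k-1)}P_k(Z_k)\mathbf 1\{ta^{k-1}P_k(Z_k)\le1\}\ge\frac{a^{2K}t}{2D}.
$$

Together these give $U(t)\ge cv(t)^{1-C\eta}\ge c\min\{v(t),\eta^{-2}\}$ for small $\eta$, because $\eta^{\eta}$ is bounded below.

*Lower bound for $t>m/2$.* Let $K_0=\lceil\log m/\log(1/\lambda)\rceil$, so that $P_k\le2/m$ for $k\ge K_0$. Let $K$ be the first $k\ge K_0$ with $ta^{k-1}\le m/2$. Then $ta^{K-1}\ge\min(ta^{K_0-1},m/4)\ge cm^{1-C\eta}$. Since $m\ge\varrho_0/\eta$, the lags $k\ge K$ give $U(t)\ge cm^{1-2C\eta}/\eta\ge c\eta^{-2}$. This proves Lemma 1. ∎

### B.3 The leading weight

Off-diagonal entries of $W$ are at most $1/6$. By Cauchy–Schwarz, every entry of $W^2$ is at most $1/4+1/(4D)\le1/3$. Entries of later powers are averages of these. Hence, under Assumption 2,

$$
w_1=1/2,\qquad w_\ell\le1/3\quad(\ell\ge2),\qquad S_2=V(1)\le C.\tag{B.1}
$$

## Appendix C. Smoothing and moment matching

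Assume the hypotheses of Theorem 2. Write $\omega=\omega_r$ and $\tau=r\omega=\min\{r^{1/\alpha},\sqrt{rm\eta}\}$, and define $H$ by $v(H)=\eta^{-2}$. For small $\eta_0$,

$$
cr^{-1/2}\le\omega\le1,\qquad r\le v(\tau)\le2r,\qquad \tau\le H,\qquad V(\max\{\tau,1\})\le Cr.\tag{C.1}
$$

**An envelope.** For $Q\in\mathcal Q_A$ and $|u|\le1/A$, Taylor's formula gives $|\phi_Q(u)|\le1-u^2/2+A|u|^3/6\le e^{-u^2/3}$. Consider any product $\prod_\ell\phi_{Q_\ell}(w_\ell t)$ with $Q_\ell\in\mathcal Q_A$ and at most two factors removed. For $t\ge0$, its modulus is at most

$$
E(t):=2e^{-U(At)/(3A^2)}\le C\exp[-c\min\{v(t),\eta^{-2}\}].\tag{C.2}
$$

The last inequality is Lemma 1 for $t\ge1$ and is trivial for $t<1$.

Since $v(t)/t$ increases, (C.1) gives $v(t)\ge t/\omega-r$ for all $t\ge0$. Thus $E(t)\le C^re^{-2\kappa t/\omega}$ on $[0,H]$, for a constant $\kappa\in(0,1]$. It follows that

$$
\int_0^Ht^jE(t)e^{\kappa t}\,dt\le C^r\,j!\,(\omega/\kappa)^{j+1},\qquad j\ge0.\tag{C.3}
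$$

**Truncation.** Apply (A.1) with cutoff $He^{1/\eta^2}$, and bound the frequencies above $H$ by (C.2). Uniformly over $\mathcal Q_A$,

$$
\|F_Q-F_Q^{[H]}\|_\infty\le C\eta^{-2}e^{-c/\eta^2}+2e^{-1/\eta^2}\le Ce^{-c'/\eta^2}.\tag{C.4}
$$

For any fixed $c_0>0$ and $r\le1/\eta$, we have $(c_0\omega)^r\ge\exp\{-C\eta^{-1}\log(1/\eta)\}$. So (C.4) is at most $(c_0\omega)^r/4$ once $\eta_0$ is small enough.

**Proof of the upper bound in Theorem 2.** If $Q$ and $Q'$ share $r$ moments, then $|\phi_Q(u)-\phi_{Q'}(u)|\le2(A|u|)^{r+1}/(r+1)!$. Replacing one factor at a time gives

$$
|\Phi_Q(t)-\Phi_{Q'}(t)|\le2S_2\min\{1,E(t)\}\frac{(At)^{r+1}}{(r+1)!}.\tag{C.5}
$$

Integrate against $dt/t$ and use (C.3) and (C.4) to obtain $\Delta_r\le(C\omega)^r$.

For the other bound, split the integral at $r/(e^2A)$. The lower range contributes at most $Ce^{-r}$ by (C.5). The upper range contributes at most $Ce^{-cr}$, by (C.2) and $v(t)\ge t-1$. So does the truncation error (C.4). ∎

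## Appendix D. Lower bounds for continuous summaries

### D.1 Laws with a heavy atom

Given a symmetric probability measure $\mu$ on $[-1,1]$, put

$$
Q_\mu=\tfrac18\mu+\tfrac q2(\delta_{-2}+\delta_2)+(\tfrac78-q)\delta_0,\qquad q=\tfrac14\Big(1-\tfrac18\int y^2\,d\mu\Big).
$$

Call a signed measure $\nu$ *admissible* if $|\nu|\le\mu/8$ and its moments of orders $0,1,2$ vanish. Then $Q=Q_\mu+\nu$ lies in $\mathcal Q_A$ and has mass at least $5/8$ at zero. Consequently

$$
|\phi_Q(u)|\ge\max\{\tfrac14,1-\tfrac{u^2}2\}\ge e^{-2\min(1,u^2)},\qquad |\Phi_Q(t)|\ge e^{-2V(t)}.\tag{D.1}
$$

For $\nu=0$, both characteristic functions are real and positive.

### D.2 Proof of Theorem 3

*Two laws with the same summary.* For $\ell\ge2$, put $\beta_\ell=\sin(\pi w_\ell)\le\min\{\sqrt3/2,\pi w_\ell\}$. Choose $k\ge3$, depending only on $\bar S$, with $\sum_{\ell\ge2}\beta_\ell^k\le1/64$. Let $n=r+k$, and let $\mu$ be uniform on the grid $\{j/n:|j|\le n\}$.

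Take the real span of the convolution powers of $(\delta_{1/n}-\delta_{-1/n})/2$ of orders $k,\dots,n$. This space has dimension $r+1$. Its members live on the grid and have vanishing moments of orders $0,1,2$. They satisfy

$$
\hat\nu(u)=\sin^k(u/n)\,R(\sin(u/n)),
$$

where $R$ is a complex polynomial of degree at most $r$ and $|R|$ is even on $\mathbb R$.

Consider the sphere $\|\hat\nu\|_\infty=1/\{8(2n+1)\}$. Each atom of $\nu$ is a Fourier coefficient of $\hat\nu$, so every $\nu$ on this sphere is admissible. Given a continuous summary $\Sigma$, the Borsuk–Ulam theorem yields such a $\nu$ for which $Q_\pm=Q_\mu\pm\nu$ have the same summary.

*A frequency at which one innovation dominates.* Let $B=\max_{[0,x]}|R|$. Chebyshev's polynomial inequality gives

$$
B\,T_r(1/x)\ge\max_{[-1,1]}|R|\ge\frac1{8(2n+1)}.
$$

Markov's inequality gives $|R'|\le r^2B/x$ on $[-x,x]$. Hence some $x_*\in[x/(2r^2),x]$ has $|R(x_*)|\ge B/2$. Put $t=2n\arcsin x_*\le\pi nx$. Then

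$$
\varepsilon:=|\hat\nu(w_1t)|\ge x_*^kB/2\ge r^{-C}/T_r(1/x).
$$

For $0\le b\le1$, the ratio $\sin(b\theta)/\sin\theta$ is nondecreasing on $(0,\pi/2]$. Taking $b=2w_\ell$ gives $0\le\sin(w_\ell t/n)\le\beta_\ell x_*$ for $\ell\ge2$. Therefore

$$
\sum_{\ell\ge2}|\hat\nu(w_\ell t)|\le x_*^kB/64\le\varepsilon/32 .
$$

Write $\Phi_{Q_+}(t)/\Phi_{Q_-}(t)=\prod_\ell(1+z_\ell)$, where $z_\ell=2\hat\nu(w_\ell t)/\phi_{Q_-}(w_\ell t)$. By (D.1), $2\varepsilon\le|z_1|\le1$ and $\sum_{\ell\ge2}|z_\ell|\le\varepsilon/4$. The product thus differs from one by at least $2\varepsilon-2(e^{\varepsilon/4}-1)\ge\varepsilon$. Since $V(t)\le(\pi n/r)^2V(rx)$,

$$
|\Phi_{Q_+}(t)-\Phi_{Q_-}(t)|\ge\varepsilon e^{-2V(t)}\ge\varepsilon e^{-CV(rx)}.
$$

*Return to distribution functions.* Let $\zeta=\|F_{Q_+}-F_{Q_-}\|_\infty$. Hoeffding's inequality bounds the difference of these functions at $y$ by $e^{-y^2/(8\bar S)}$. Integration by parts now gives

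$$
|\Phi_{Q_+}(t)-\Phi_{Q_-}(t)|\le t\int|F_{Q_+}-F_{Q_-}|\le Cr\,\zeta\sqrt{\log(e/\zeta)}.
$$

So $\zeta\sqrt{\log(e/\zeta)}\ge\zeta_0:=r^{-C}e^{-CV(rx)}/T_r(1/x)$. The left side is at most $\sqrt\zeta$, whence $\zeta\ge\zeta_0^2\ge e^{-Cr^2}$. Inserting this in the logarithm yields $\zeta\ge\zeta_0/(Cr)$. The common reference errs by at least $\zeta/2$ for one of $Q_\pm$. ∎

### D.3 Application to sparse networks

By (B.1), Theorem 3 applies under Assumption 2. Take $x=\max\{\omega,1/r\}$. Then (C.1) and $T_r(1/x)\le(2/\omega)^r$ give $M_r\ge N_r\ge(c\omega)^r$. ∎

## Appendix E. The lower bound at a single level

We keep the notation of Appendix C and let constants depend on $p$. Let $\mu$ be uniform on $[-1,1]$ and put $Q_0=Q_\mu$. Fix a threshold rule, and let $x$ be its output for the moments of $Q_0$.

If $x^2>2S_2/\min(p,1-p)$, the variance bound already gives $|F_{Q_0}(x)-p|\ge\min(p,1-p)/2$. We may therefore assume $|2x|\le R$ for a constant $R$. We will construct a law with the same moments as $Q_0$ and a different probability at $x$.

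*A high derivative of the influence function.* By (B.1), there is an odd $n$ with $r<n\le r+C$ and $4\sum_{\ell\ge2}w_\ell^n\le2^{-n-1}$. By (C.1), $c^r\omega^r\le\omega^n\le\omega^r$. Put $\Psi_\ell(t)=\Phi_{Q_0}(t)/\phi_{Q_0}(w_\ell t)$, so that

$$
0<\Phi_{Q_0}\le\Psi_\ell\le\min\{4\Phi_{Q_0},E\}.
$$

Define the entire function

$$
g(y)=\frac1\pi\sum_\ell w_\ell^n\int_0^Ht^{n-1}\Psi_\ell(t)\cos\{t(w_\ell y-x)\}\,dt .
$$

By (C.3),

$$
|g(y)|\le n!\,(C\omega)^r\qquad\text{for }|\operatorname{Im}y|\le\kappa.\tag{E.1}
$$

At $y=2x$ the cosine for $\ell=1$ equals one, and that term dominates the rest. Using (D.1), (C.1) and $n!\le n^n$,

$$
g(2x)\ge\frac{2^{-n-1}}\pi\int_0^\tau t^{n-1}e^{-2V(t)}\,dt\ge c^r\tau^n\ge n!\,(c\omega)^r.\tag{E.2}
$$

The point $2x$ may lie outside the support of the noise. The next step carries the information back to $[-1,1]$.

*Distance from polynomials.* Let $G_0$ be the $n$-fold integral of $g$ from zero. Let $G$ be $G_0$ minus its $L^2(\mu)$ projection onto polynomials of degree below $n$. Then $G^{(n)}=g$, and $G$ is real on $\mathbb R$.

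On the rectangle $\Omega=\{|\operatorname{Re}y|<R+2,\ |\operatorname{Im}y|<\kappa\}$, (E.1) gives $|G_0|\le(C\omega)^r$. The coefficients of the projection in the orthonormal Legendre basis obey the same bound, and the $j$th basis polynomial is at most $C^j$ in modulus on $\Omega$. Hence

$$
\sup_\Omega|G|\le B:=(C_1\omega)^r .
$$

Cauchy's estimate on the disc of radius $\kappa/2$ about $2x$, together with (E.2), shows that $|G/B|\ge c^r$ somewhere in that disc. The disc lies in the fixed compact set $\{|\operatorname{Re}y|\le R+1,\ |\operatorname{Im}y|\le\kappa/2\}$. The two-constants theorem then gives $\sup_{[-1,1]}|G/B|\ge c^r$, with a smaller $c$. Cauchy's estimate also gives $|G'/B|\le1/\kappa$ on $[-1,1]$. So $|G/B|\ge c^r/2$ on a subinterval of length $\kappa c^r/2$, and after decreasing $c$ again,

$$
\int(G/B)^2\,d\mu\ge c^r.\tag{E.3}
$$

*The perturbation.* Put $d\nu=G\,d\mu/(8B)$. This measure is admissible and annihilates polynomials of degree below $n$. Thus the laws $Q_s=Q_0+s\nu$, $0\le s\le1$, share their first $r$ moments. Moreover $\sum_\ell|\hat\nu(w_\ell t)|\le S_2t^n/n!$, which justifies differentiating $\psi(s)=F^{[H]}_{Q_s}(x)$ factor by factor:

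$$
\psi'(0)=-\frac1\pi\sum_\ell\int_0^H\Psi_\ell(t)\int\sin\{t(w_\ell y-x)\}\,\nu(dy)\,\frac{dt}t .
$$

By Taylor's formula with integral remainder, there is a bounded kernel $K$ such that $\int f\,d\nu=\int_{-1}^1f^{(n)}K$ for all smooth $f$. Apply this first to the sine, recalling that $n$ is odd, and then to $G$. With (E.3),

$$
|\psi'(0)|=\Big|\int_{-1}^1gK\Big|=\Big|\int G\,d\nu\Big|=\frac B8\int(G/B)^2\,d\mu\ge(c_2\omega)^r .
$$

Two derivatives remove two factors from the product. By (C.2), (C.3) and $(2n)!\le4^n(n!)^2$,

$$
|\psi''(s)|\le\int_0^HE(t)\Big(\frac{S_2t^n}{n!}\Big)^2\frac{dt}t\le(C_2\omega)^r,
$$

where we may take $C_2\ge c_2$. For $s=(c_2/C_2)^r$, Taylor's formula gives $|\psi(s)-\psi(0)|\ge s(c_2\omega)^r/2$.

By (C.4), $|F_{Q_s}(x)-F_{Q_0}(x)|\ge(c\omega)^r$ for $\eta\le\eta_0$. The rule returns $x$ for both laws, so it errs by at least half this amount for one of them. This completes the proof of Theorem 2. ∎

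## Appendix F. The lazy complete graph

In F.1–F.3 the weights are $w_\ell=2^{-\ell}$. Constants may also depend on the auxiliary parameters $\beta$ and $p_1$ below.

### F.1 Upper bound for moments

*Atoms.* Suppose $Q\in\mathcal Q_A$ has mass $p_0$ at $y$. If $y^2\ge A^{-2}$, Cantelli's inequality gives $p_0\le1/(1+y^2)\le p_*$. Otherwise, $1\le p_0y^2+(1-p_0)A^2\le p_0A^{-2}+(1-p_0)A^2$, which again gives $p_0\le p_*$. For independent $\xi,\xi'\sim Q$, it follows that $\mathbb P(\xi\ne\xi')\ge2p_*(1-p_*)$.

Fix $0<\beta<p_*(1-p_*)$. There is $s_0>0$ such that $\mathbb P(|\xi-\xi'|>s_0)\ge2\beta$ throughout $\mathcal Q_A$. Otherwise weak compactness and the portmanteau theorem would produce a law in $\mathcal Q_A$ with $\mathbb P(\xi\ne\xi')\le2\beta$.

*Average Fourier decay.* Let $Y$ have the law of $|\xi-\xi'|$ conditioned to exceed $s_0$. Then

$$
|\phi_Q(u)|\le e^{-(1-|\phi_Q(u)|^2)/2}\le e^{-\beta\,\mathbb E(1-\cos uY)}.
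$$

Keep the first $n$ factors of $\Phi_Q$. Jensen's inequality and the bound $e^{\beta z}\le\cosh\beta+z\sinh\beta$ for $|z|\le1$ give

$$
|\Phi_Q(t)|\le\mathbb E\,f_n(2^{-n}tY),\qquad f_n(\theta)=e^{-\beta n}\prod_{j=0}^{n-1}\{\cosh\beta+\sinh\beta\cos(2^j\theta)\}.
$$

No nonempty signed sum of distinct powers of two vanishes. So the mean of $f_n$ over a period is $(e^{-\beta}\cosh\beta)^n=2^{-\gamma n}$, where $\gamma=\log_2\{2/(1+e^{-2\beta})\}$.

For $H\ge2$, take $n=\lfloor\log_2H\rfloor$. As $t$ runs over $[0,H]$, the argument of $f_n$ covers an interval of length at least $s_0$. Since $f_n\ge0$,

$$
\frac1H\int_0^H|\Phi_Q|\le(1+2\pi/s_0)\,2^{-\gamma n}\le CH^{-\gamma}.\tag{F.1}
$$

*Moment matching.* Apply (A.1) with $H=r/(e^2A)$ to two laws sharing $r$ moments. Inequality (C.5), with the minimum replaced by one, also holds for these weights. Hence $\Delta_r\le Ce^{-r}+Cr^{-\gamma}$. Letting $\beta\uparrow p_*(1-p_*)$ gives the exponent $\gamma_-$.

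### F.2 Lower bound for moments

We spread a heavy atom over an interval of length about $1/r$ without changing the first $r$ moments. Fix $p_1\in(1/2,p_*)$, and put $\epsilon=1-p_1/p_*$ and $x_0=-1/A$. With

$$
\mu_0=(1-\epsilon)(1-p_*)\delta_A+\tfrac\epsilon2(\delta_{-1}+\delta_1),
$$

the law $p_1\delta_{x_0}+\mu_0$ belongs to $\mathcal Q_A$.

*Construction.* For $0<b\le1/4$, let $\mathsf u$ be uniform on $[x_0-b/r,x_0+b/r]\subset[-3/4,3/4]$. Bernstein's inequality gives $|\int P\,d\mathsf u-P(x_0)|\le2b\sup_{[-1,1]}|P|$ for polynomials of degree at most $r$. By the Hahn–Banach and Riesz representation theorems, some signed measure $\chi=\chi^+-\chi^-$ on $[-1,1]$, of total variation at most $2b$, has the same moments of orders $0,\dots,r$ as $p_1(\mathsf u-\delta_{x_0})$.

Let $\mu_1$ be the signed measure on $\{-1,1,A\}$ with the same moments of orders $0,1,2$ as $\mu_0-\chi^+$. Its masses are within $Cb$ of the positive masses of $\mu_0$. So $\mu_1\ge0$ for a small $b$ that does not depend on $r$. The laws

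$$
Q=p_1\delta_{x_0}+\chi^++\mu_1,\qquad Q'=p_1\mathsf u+\chi^-+\mu_1
$$

then lie in $\mathcal Q_A$ and share their first $r$ moments.

*Separation.* Under $Q$, the first $n$ innovations all equal $x_0$ with probability at least $p_1^n$. On that event, $|X_Q-x_0|\le2A\,2^{-n}$.

Under $Q'$, condition on the first index $\ell$ at which the mixture selects $\mathsf u$. This shows that $X_{Q'}$ has a density bounded by

$$
\sum_{\ell\ge1}p_1(1-p_1)^{\ell-1}\,\frac{2^\ell r}{2b}\le Cr,
$$

since $p_1>1/2$. Comparing the probabilities of the interval above gives $2\Delta_r\ge p_1^n-Cr2^{-n}$. The least $n$ with $(2p_1)^n\ge2Cr$ yields

$$
M_r\ge\Delta_r/2\ge c\,r^{-\log(1/p_1)/\log(2p_1)}.
$$

Letting $p_1\uparrow p_*$ gives the exponent $\gamma_+$.

### F.3 General summaries

Here $V(r)\le\log_2r+2$, so Theorem 3 with $x=1$ gives $N_r\ge r^{-C}$.

For the upper bound, use the summary $\bar q_j=r\int_{(j-1)/r}^{j/r}F_Q^{-1}$, $1\le j\le r$. Coupling the centered innovations independently shows that the quadratic Wasserstein distance between endpoint laws is at most $\sqrt{S_2}$ times that between noise laws. The summary is therefore continuous in total variation on $\mathcal Q_A$. Since $F_Q(\bar q_j)\in[(j-1)/r,j/r]$, the distribution function with equal masses at $\bar q_1,\dots,\bar q_r$ is within $1/r$ of $F_Q$.

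### F.4 Passage from finite networks

We have $W^k=2^{-k}I+(1-2^{-k})\mathbf 1\mathbf 1^\top/m$. The second term contributes weights whose squares sum to at most $C/(m\eta)$. Hence the finite-network variable converges to $\sum2^{-\ell}\xi_\ell$ in $L^2$, uniformly over $\mathcal Q_A$.

By (A.1) and (F.1), each limiting $F_Q$ is within $CH^{-\gamma}$ of the $H$-Lipschitz function $F_Q^{[H]}$. The limiting family is therefore uniformly equicontinuous, and the distribution functions converge uniformly in both their argument and $Q$. The minimax errors $M_r$ and $N_r$ converge with them. This proves Theorem 4. ∎
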